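# Prespecified Robbins–Monro procedures for multivariate binary data with unknown slopes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The coefficients of the multivariate Robbins–Monro procedure of Xiong and Xu are fixed before the experiment and are computed from the slopes of the $p$ response curves. We determine what is lost when the slopes are unknown. The number of runs $N$ is planned in advance and tends to infinity with $p$ fixed. The prior is nonsingular normal, and the response distributions are smooth near the target and have finite third moments. For slopes in $[1,\kappa]$, we study the minimax factor by which the mean square error of the last iterate is inflated. As $\kappa\to\infty$, it is asymptotic to $(\log\kappa)/4$ for convergent designs with negligible off-diagonal gains, and to $(\log\kappa)/(4p)$ for convergent designs with arbitrary gain matrices. Thus coupling helps even independent experiments. If the design may leave the target during its last $o(N)$ runs, the loss disappears. We construct nonrandom coefficients, depending only on $N$ and the quantile levels, whose last iterate attains the known-slope variance for all positive slopes. This construction uses very large steps, and its interest is theoretical.

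**KEYWORDS** Asymptotic efficiency; binary response; minimax lower bound; Robbins–Monro procedure; unknown slope

## 1. Introduction

Let $\theta$ be the $\alpha$-quantile of a response curve whose slope at $\theta$ is $\lambda>0$. The procedure of Robbins and Monro (1951) observes a binary response $y_n$ at level $x_n$ and moves to

$$x_{n+1}=x_n-a_n(y_n-\alpha). \tag{1}$$

If $a_n=a/n$ and $2a\lambda>1$, the asymptotic variance is $\alpha(1-\alpha)/(n\lambda^2)$ multiplied by $(a\lambda)^2/(2a\lambda-1)$ (Chung, 1954; Sacks, 1958). The multiplier equals one only for $a=1/\lambda$. The usual remedies for an unknown slope are to estimate it during the experiment (Lai & Robbins, 1979; Venter, 1967) or to report an average of the iterates (Polyak & Juditsky, 1992; Ruppert, 1988). Both require a statistic besides the current level.

Joseph (2004) replaced $\alpha$ in (1) by a second nonrandom sequence. Xiong and Xu (2018) extended this to $p$ parallel experiments through

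$$\mathbf x_{n+1}=\mathbf x_n-A_n(\mathbf y_n-\mathbf b_n), \tag{2}$$

where $A_n$ is a nonrandom matrix and $\mathbf b_n\in(0,1)^p$. Their convergence theorems assume, for every $j$ and $k\ne j$, that

$$a_{jj,n}>0,\qquad \sum_n a_{jj,n}=\infty,\qquad \sum_n a_{jj,n}^2<\infty,\qquad a_{jk,n}/a_{jj,n}\to0. \tag{3}$$

Their off-diagonal gains serve to exploit prior correlation, and vanish when there is none. Their coefficients involve the slopes, which they suggest estimating from the data.

In this paper, we ask how well the last iterate of (2) can do when the slopes are unknown and the number of runs is planned. Under the regularity assumptions of Section 2, the asymptotic answer has three levels. Diagonal dominance as in (3), with $\mathbf b_n\to\boldsymbol\alpha$, forces a loss that is logarithmic in the range of the slopes. General convergent designs divide this loss by $p$, and by no more, as the range grows. Without the convergence requirement there is no loss at all.

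The closest earlier results concern stochastic gradient descent on quadratic objectives with a known horizon. Ge, Kakade, Kidambi, and Netrapalli (2019) gave a nonrandom scalar schedule whose last iterate loses a factor $O(\log\kappa)$, where $\kappa$ is the condition number. Pan, Ye, and Zhang (2022) tuned the schedule to a known spectrum by a square-root allocation of the runs, and proved a logarithmic lower bound for step decay. The scalar schedule behind our Theorem 2.1 is a continuous version of their allocation, and that theorem serves as a benchmark. The main contributions are Theorems 2.2 and 2.3. We know of no earlier recursion of the form (2) whose last iterate is efficient for every slope.

Section 2 states the results and explains the constructions. Section 3 compares the procedures. The proofs are in the appendices.

## 2. Main results

Fix $p\ge1$ and $\boldsymbol\alpha\in(0,1)^p$. Put $\sigma_j^2=\alpha_j(1-\alpha_j)$ and $\mathbf z_n=\mathbf x_n-\boldsymbol\theta$. The prior is $\boldsymbol\theta\sim \mathrm N(\mathbf x_1,\Sigma_1)$, where $\Sigma_1$ is any fixed nonsingular covariance matrix. Given $\boldsymbol\theta$ and the past, $y_{1n},\dots,y_{pn}$ are independent binary variables with means $M_j(z_{jn})$.

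Let $\mathcal M$ be the set of $M=(M_1,\dots,M_p)$ such that each $M_j$

- is a distribution function with a finite third absolute moment;
- is four times continuously differentiable near $0$;
- satisfies $M_j(0)=\alpha_j$ and $\lambda_j=\dot M_j(0)>0$.

For $\kappa>1$, let $\mathcal M_\kappa$ be the subset in which every $\lambda_j$ lies in $[1,\kappa]$.

A *plan* specifies, for each $N$, nonrandom coefficients $(A_n,\mathbf b_n)_{n\le N}$ in (2). They may depend on $N,\boldsymbol\alpha,\kappa$ and $\Sigma_1$, but not on $M$. We measure a plan by

$$R_N(M)=\frac Np\sum_{j=1}^p\frac{\lambda_j^2}{\sigma_j^2}\,\mathrm E(z_{j,N+1}^2),$$

so that the value one corresponds to the classical variance with known slopes.

Call a plan *convergent* if there are integers $n_0=n_0(N)=o(N)$ such that, for each $M\in\mathcal M_\kappa$,

$$\max_{n_0\le n\le N+1}\|\mathbf z_n\|\to0\quad\text{in probability}.$$

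Call it *dominant* if, in addition, there are $\epsilon_N\to0$ such that

$$a_{jj,n}\ge0,\qquad \sum_{k\ne j}|a_{jk,n}|\le\epsilon_N a_{jj,n}\qquad(n\ge n_0,\ 1\le j\le p).$$

Every sequence satisfying (3) with $\mathbf b_n\to\boldsymbol\alpha$ gives a dominant plan (Appendix 1). Let $\mathcal R_{\rm dom}$, $\mathcal R_{\rm con}$ and $\mathcal R_{\rm all}$ be the infima of

$$\sup_{M\in\mathcal M_\kappa}\limsup_{N\to\infty}R_N(M)$$

over dominant plans, convergent plans and all plans, respectively.

First, we evaluate dominant plans. For a probability measure $\pi$ on $[1,\kappa]$, define

$$g_\pi(s)=\Big\{\int\lambda^2e^{-2\lambda s}\,\pi(d\lambda)\Big\}^{1/2},\qquad G(\pi)=\int_0^\infty g_\pi(s)\,ds,\qquad \rho(\kappa)=\sup_\pi G(\pi)^2 .$$

**Theorem 2.1:** *For every $p\ge1$ and $\kappa>1$, $\mathcal R_{\rm dom}=\rho(\kappa)$. Moreover,*

$$\tfrac12\sqrt{\log\kappa}\le\sqrt{\rho(\kappa)}\le\tfrac12\sqrt{\log\kappa}+2. \tag{4}$$

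The value depends on neither $p$ nor $\Sigma_1$. Under dominance, therefore, a joint procedure has no minimax advantage over separate ones. The next theorem shows that this is caused by the dominance condition.

**Theorem 2.2:** *For every $p\ge1$ and $\kappa>1$,*

$$\max\Big\{1,\frac{\rho(\kappa)}p\Big\}\le\mathcal R_{\rm con}\le\Big\{4+\sqrt{\frac{\rho(\kappa)}p}\Big\}^2 .$$

*In particular, for fixed $p$ and $\kappa\to\infty$, we have $\mathcal R_{\rm con}\sim(\log\kappa)/(4p)$ and $\mathcal R_{\rm dom}/\mathcal R_{\rm con}\to p$.*

Thus $\mathcal R_{\rm con}$ is within absolute constant factors of $1+(\log\kappa)/p$, even when $\Sigma_1$ is diagonal. The idea is to use one experiment as a memory for another. The difference between the last iterate of experiment $j$ and its average is linear in the responses, so an off-diagonal gain can record a magnified copy of it in the level of experiment $k$. Driving experiment $k$ back to its target, with the reverse coupling, subtracts this difference from experiment $j$ whatever the slopes are. Only the last experiment has no partner and pays the logarithmic price.

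Finally, we drop the convergence requirement.

**Theorem 2.3:** *There is a plan depending only on $N$ and $\boldsymbol\alpha$, in which every $A_n$ is diagonal with positive diagonal entries, such that for every $M\in\mathcal M$,*

$$R_N(M)\to1\qquad\text{and}\qquad \sqrt N\,\mathbf z_{N+1}\xrightarrow{d}\mathrm N\{\mathbf 0,\operatorname{diag}(\sigma_j^2/\lambda_j^2)\}.$$

*Moreover, $\mathcal R_{\rm all}=1$ for every $p\ge1$ and $\kappa>1$.*

The construction relies on the responses being binary. Consider one coordinate and take $a_n=\delta k_n/u_n$ in (1), where the $k_n$ are integers and $u_m=1$. Summation by parts of $\sum_n u_n(z_{n+1}-z_n)$ gives

$$z_{m+1}=\zeta-\delta\sum_{n=1}^mk_n(y_n-\alpha),\qquad \zeta=u_0z_1+\sum_{n=1}^m(u_n-u_{n-1})z_n. \tag{5}$$

Since $\sum k_ny_n$ is an integer, the last iterate equals a weighted average of the iterates modulo $\delta$, apart from a known shift. We choose the weights to make this average efficient, and take $\delta$ much larger than $N^{-1/2}$. It then remains to remove an unknown multiple of $\delta$ exactly.

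This is done by bisection. Each sign test needs a counter, and (2) has no storage other than the level itself. Far from the target, however, the response is practically certain. A large displacement of the level can therefore hold a count, which is updated and later erased by prespecified steps. Here we use the freedom to choose $\mathbf b_n$.

## 3. Comparison of the procedures

Table 1 collects the worst-case factors. Its first row follows by optimising $a$ in the classical variance formula.

**Table 1.** Price of unknown slopes in $[1,\kappa]$. Equivalences are for fixed $p$ and $\kappa\to\infty$.

| Class of procedures | Minimax factor |
|---|---|
| Separate procedures with gains $a/n$ | $(\kappa+1)^2/(4\kappa)$ |
| Dominant plans | $\rho(\kappa)\sim(\log\kappa)/4$ |
| Convergent plans | $\sim(\log\kappa)/(4p)$ |
| All plans | $1$ |

The results concern the iterate at a planned horizon, and we claim nothing for moderate $N$. The plan of Theorem 2.3 visits levels at distance of order $N^8$ from the target, so ordinary averaging is preferable in practice. The theorem shows that nonrandom coefficients alone impose no asymptotic loss. Theorem 2.2 shows that, once $\rho(\kappa)>p$, a plan without loss cannot be convergent.

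## Appendices

### Appendix 1. Preliminary lemmas

Throughout, $N$ is large, $\ell=\log N$ and $r_0=\ell^3N^{-1/2}$. Constants may depend on $M,\boldsymbol\alpha,\kappa,p$ and $\Sigma_1$. Matrix norms are Frobenius norms. Let $\mathcal F_n$ be generated by $\boldsymbol\theta,\mathbf y_1,\dots,\mathbf y_{n-1}$, and let $\boldsymbol\xi_n=\mathbf y_n-\mathrm E(\mathbf y_n\mid\mathcal F_n)$.

When treating one coordinate, we drop $j$, write $f=M-\alpha$, and number the runs of each block from one. A *plain run* with gain $a_n>0$ is

$$z_{n+1}=z_n-a_n(y_n-\alpha)=z_n-a_n\{f(z_n)+\xi_n\}.$$

We use the Azuma–Hoeffding inequality (Azuma, 1967; Hoeffding, 1963): for constants $c_n$,

$$\mathrm P\Big(\Big|\sum c_n\xi_n\Big|>x\Big)\le2\exp\Big(-2x^2\Big/\sum c_n^2\Big).$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. All our plans move the level by at most a fixed power of $N$, so such complements contribute $o(1/N)$ to the mean square error. Remainder bounds asserted w.o.p. are nonrandom. Note that $|z_{j1}|\le\ell$ w.o.p.

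Since $f$ is nondecreasing and $\dot f(0)>0$, there is $c>0$ such that $\operatorname{sign}(z)f(z)\ge2c\min(|z|,1)$ for all $z$.

**Lemma A.1:** *Let $0<r\le1$, and consider at most $N$ plain runs with gains at most $r^2\ell^{-3/2}$. Then w.o.p., for all $t$,*

$$|z_t|\le\max\Big\{3r,\ |z_1|+r-cr\sum_{n<t}a_n\Big\}.$$

*Proof.* For $s<t$, let $S=\sum_{n=s}^{t-1}a_n$. Since $(r+crS)^2\ge4cr^2S$, the bound

$$\Big|\sum_{n=s}^{t-1}a_n\xi_n\Big|\le r+crS \tag{A1}$$

fails with probability at most $2\exp(-8c\ell^{3/2})$. So w.o.p. it holds for all $s,t$.

Suppose $z_t>3r$, and let $s$ be the least index such that $z_s,\dots,z_t$ all exceed $r$. Then $f\ge2cr$ at these points, and (A1) gives $z_t\le z_s+r-crS$. If $s>1$, then $z_s\le2r$, a contradiction. Hence $s=1$. The case $z_t<-3r$ is symmetric. ∎

The same argument justifies the remark about (3) in Section 2. Under (3) with $\mathbf b_n\to\boldsymbol\alpha$, each coordinate makes plain runs with $\xi_n$ replaced by $\xi_n+o(1)$, and $\sum a_{jj,n}\xi_{jn}$ converges almost surely. For fixed $r$, (A1) then holds for the perturbed noise and all large $s$. Since $\sum a_{jj,n}=\infty$, we get $\limsup|z_n|\le3r$. Hence $\mathbf z_n\to\mathbf 0$ almost surely, and we may take $n_0=\lceil\sqrt N\rceil$.

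Let $k^*$ be the least integer with $3\cdot2^{-k^*}\le r_0$. The *pilot* consists of stages $k=0,\dots,k^*$, where stage $k$ has $\lceil4^k\ell^4\rceil$ plain runs with gain $4^{-k}\ell^{-2}$. Its length is $O(N/\ell^2)$.

**Lemma A.2:** *If $|z_1|\le2\ell$, then w.o.p. the pilot ends with $|z|\le r_0$ and satisfies $|z|\le|z_1|+3\ell^{-1/4}$ throughout.*

*Proof.* The gains in each stage sum to at least $\ell^2$. By induction and Lemma A.1 with $r=2^{-k}$, stage $k$ ends with $|z|\le3\cdot2^{-k}$. For the second claim, apply Lemma A.1 to the whole pilot with $r=\ell^{-1/4}$. ∎

The next lemma is the usual van Trees argument (Gill & Levit, 1995).

**Lemma A.3:** *Suppose each $M_j$ is continuously differentiable and $\dot M_j^2\le I_jM_j(1-M_j)$ for a constant $I_j$. For a unit vector $\mathbf v$, put $\mathcal I=\mathbf v^\top\Sigma_1^{-1}\mathbf v+n\sum_j v_j^2I_j$. Under any plan, $\mathbf v^\top\mathbf z_{n+1}$ has second moment at least $1/\mathcal I$ and a density bounded by $\sqrt{\mathcal I}$.*

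*Proof.* The joint density of $(\mathbf z_{n+1},\mathbf y_1,\dots,\mathbf y_n)$ is a normal density times $np$ Bernoulli probabilities. Each factor is evaluated at a translate of $\mathbf z_{n+1}$ determined by the responses. The logarithmic derivative in direction $\mathbf v$ is the prior score plus a sum of martingale differences, so its second moment is at most $\mathcal I$.

By Jensen's inequality, the density $q$ of $\mathbf z_{n+1}$ satisfies $\int(\partial_{\mathbf v}q)^2/q\le\mathcal I$. Now $\int(\mathbf v^\top\mathbf z)\,\partial_{\mathbf v}q=-1$, and the density of $\mathbf v^\top\mathbf z_{n+1}$ is at most $\int|\partial_{\mathbf v}q|$. Both claims follow from the Cauchy–Schwarz inequality. ∎

For the lower bounds, fix smooth distribution functions $F_j$ with positive densities and logistic tails such that $F_j(z)=\alpha_j+z$ near $0$. For $\lambda\in[1,\kappa]$, let $M^\lambda_j(z)=F_j(\lambda z)$. Then $M^\lambda\in\mathcal M_\kappa$, and Lemma A.3 applies to it. Put

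$$\Omega=\operatorname{diag}(\sigma_j),\qquad U_{N+1}=I,\qquad U_n=U_{n+1}(I-\lambda A_n).$$

**Lemma A.4:** *Suppose that a plan is convergent and $R_N(M^\lambda)$ is bounded. Then $\max_{n\ge n_0}\|A_n\|\to0$, $U_{n_0}\to0$, and*

$$pR_N(M^\lambda)\ge\{1-o(1)\}\,N\sum_{n=n_0}^N\|\lambda\,\Omega^{-1}U_{n+1}A_n\Omega\|^2. \tag{A2}$$

*Proof.* Choose $\eta_N\to0$ such that the event $E=\{\max_{n_0\le n\le N+1}\|\mathbf z_n\|\le\eta_N\}$ has probability tending to one. When $\|\mathbf z_n\|\le\eta_N$, every value of $\mathbf y_n$ has conditional probability bounded away from zero. If a column of $A_n$ had norm above $2\eta_N$, one of two such values would give $\|\mathbf z_{n+1}\|>\eta_N$. This proves the first claim.

Let $\boldsymbol\xi_n'=\boldsymbol\xi_n$ when $\|\mathbf z_n\|\le\eta_N$. Otherwise let its components be fresh independent centred Bernoulli$(\alpha_j)$ variables. On $E$ the recursion is linear, so $\mathbf z_{N+1}=\mathbf D-\mathbf Q$ there, with

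$$\mathbf D=U_{n_0}\mathbf z_{n_0}-\sum_{n\ge n_0}U_{n+1}A_n(\boldsymbol\alpha-\mathbf b_n),\qquad \mathbf Q=\sum_{n\ge n_0}U_{n+1}A_n\boldsymbol\xi_n'.$$

Put $V_j=\sum_{n\ge n_0}\sum_k(U_{n+1}A_n)_{jk}^2\sigma_k^2$. Given $\mathcal F_{n_0}$, the variable $Q_j$ has mean zero and variance $\{1+o(1)\}V_j$. Its fourth moment is $O(V_j^2)$ by the Azuma–Hoeffding inequality. The Cauchy–Schwarz inequality bounds the contribution of $E^c$ to the second moment of $D_j-Q_j$, and gives

$$\mathrm E(z_{j,N+1}^2\mid\mathcal F_{n_0})\ge\big\{1-o(1)-C\,\mathrm P(E^c\mid\mathcal F_{n_0})^{1/2}\big\}(D_j^2+V_j).$$

The factor in braces is $1-o(1)$ on an event of probability tending to one. Taking expectations over this event proves (A2) and shows that $D_j=O_p(N^{-1/2})$.

If the $j$th row $\mathbf u_j$ of $U_{n_0}$ is nonzero, Lemma A.3 bounds the density of $D_j$ by $C\sqrt{n_0}/\|\mathbf u_j\|$. Hence $\|\mathbf u_j\|=O(\sqrt{n_0/N})\to0$. ∎

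### Appendix 2. Proof of Theorem 2.1

(i) First, we study $\rho=\rho(\kappa)$. Every $g_\pi$ is decreasing and satisfies

$$e^{-\kappa s}\le g_\pi(s)\le\kappa e^{-s},\qquad |(\log g_\pi)'|\le\kappa,\qquad \int_0^\infty s\,g_\pi(s)^2\,ds=\tfrac14 .$$

The integral of $g_\pi$ over $[0,1/\kappa]$ is at most one. So is its integral over $[1,\infty)$, because $\lambda e^{-\lambda s}\le e^{-s}$ there. By the Cauchy–Schwarz inequality, the integral over $[1/\kappa,1]$ is at most $\frac12\sqrt{\log\kappa}$.

For $\pi(d\lambda)=d\lambda/(\lambda\log\kappa)$, we have $2s\sqrt{\log\kappa}\,g_\pi(s)\le1$. Thus $G(\pi)\ge2\sqrt{\log\kappa}\int sg_\pi^2=\frac12\sqrt{\log\kappa}$. This proves (4).

By dominated convergence, $G$ is weakly continuous. Hence its supremum is approached by finitely supported measures and is attained at some $\pi^*$. Write $g=g_{\pi^*}$, and let $g_t$ correspond to the mixture of $\pi^*$ and a point mass at $\lambda$ with weights $1-t$ and $t$. Then

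$$\int_0^\infty\frac{\lambda^2e^{-2\lambda s}}{g_t+\sqrt{1-t}\,g}\,ds=\frac1t\int_0^\infty(g_t-\sqrt{1-t}\,g)\,ds\le\sqrt\rho\,\frac{1-\sqrt{1-t}}t .$$

Letting $t\to0$ and using Fatou's lemma, we obtain

$$\int_0^\infty\frac{\lambda^2e^{-2\lambda s}}{g(s)}\,ds\le\sqrt\rho\qquad(1\le\lambda\le\kappa). \tag{A3}$$

(ii) Second, we prove the upper bound. Fix $t\in(0,1)$, let $m=\lfloor tN\rfloor$, and suppose a coordinate starts with $|z|\le r_0$ w.o.p. Define

$$s_0=0,\qquad d_i=\frac{\sqrt\rho}{m\,g(s_i)},\qquad s_{i+1}=s_i+d_i,$$

stopping at the first $\nu$ with $s_\nu\ge4\log\ell$. Make plain runs with gains $d_{\nu-1},\dots,d_0$, in this order.

The gains are $O(\ell^{4\kappa}/N)$. Since $\log g$ is Lipschitz,

$$\nu\sqrt\rho/m=\sum_i d_ig(s_i)\le\{1+o(1)\}\sqrt\rho,$$

so $\nu\le\{1+o(1)\}m$. By Lemma A.1, $|z|\le3N^{-1/3}$ throughout, w.o.p. In this range,

$$\mathrm E(z_{n+1}^2\mid\mathcal F_n)\le(1-2\lambda'a_n)z_n^2+\{\sigma^2+o(1)\}a_n^2,\qquad \lambda'=\lambda-O(N^{-1/3}).$$

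Iterate this inequality on the event that the range has not yet been left. The starting value contributes $O(\ell^{-8}r_0^2)=o(1/N)$. By (A3), the final mean square error is at most

$$o(1/N)+\{\sigma^2+o(1)\}\frac{\sqrt\rho}m\sum_i\frac{d_ie^{-2\lambda s_i}}{g(s_i)}\le\{1+o(1)\}\frac{\rho\,\sigma^2}{tN\lambda^2}. \tag{A4}$$

Apply the pilot and then this block to every coordinate, with $A_n=0$ in the remaining runs. The plan is dominant. Letting $t\to1$ gives $\mathcal R_{\rm dom}\le\rho$.

(iii) Third, we prove the lower bound. Take a dominant plan with finite worst-case risk and a finitely supported $\pi$. Lemma A.4 applies to each $\lambda$ in the support.

Fix $j$. Put $s_n=\sum_{i=n}^Na_{jj,i}$ and $\Delta_n=\prod_{i=n}^N(1-\lambda a_{jj,i})$. By dominance, the absolute row sums of $I-\lambda A_i$ are at most one for $i\ge n_0$. Replace the factors of $U_n$ by their diagonal parts one at a time, starting from the left. This gives

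$$|(U_n)_{jj}-\Delta_n|\le\epsilon_N\sum_{i=n}^N\lambda a_{jj,i}\Delta_{i+1}\le\epsilon_N .$$

Since the gains tend to zero, $(U_n)_{jj}=e^{-\lambda s_n}+o(1)$ uniformly in $n\ge n_0$. In particular, $s_{n_0}\to\infty$.

Regard $(U_n)_{jj}$ as a function $\phi_n$ of $\lambda$ in $L^2(\pi)$. Fix $0=t_0<\dots<t_k$. Each $t_i$ is within $o(1)$ of some $s_n$, so

$$\Big(N\sum_{n\ge n_0}\|\phi_{n+1}-\phi_n\|_\pi^2\Big)^{1/2}\ge\sum_{n\ge n_0}\|\phi_{n+1}-\phi_n\|_\pi\ge\sum_{i=1}^k\|e^{-\lambda t_i}-e^{-\lambda t_{i-1}}\|_\pi-o(1).$$

The supremum of the last sum over partitions is the length of the curve $s\mapsto e^{-\lambda s}$ in $L^2(\pi)$, which is $G(\pi)$.

The $(j,j)$ entry of the matrix in (A2) is $\phi_{n+1}-\phi_n$. Summing over $j$ gives $\liminf\int R_N(M^\lambda)\,\pi(d\lambda)\ge G(\pi)^2$. As the support is finite, $\limsup R_N(M^\lambda)\ge G(\pi)^2$ for some $\lambda$. Taking the supremum over $\pi$ completes the proof. ∎

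### Appendix 3. Proof of Theorem 2.2

(i) First, we show that $\mathcal R_{\rm all}\ge1$. Let

$$M_j(z)=\sin^2\{\arcsin\sqrt{\alpha_j}+z/(2\sigma_j)\}$$

while the argument lies in $[0,\pi/2]$, and extend it by $0$ and $1$. Then $\lambda_j=1$, $M\in\mathcal M_\kappa$ and $\dot M_j^2=M_j(1-M_j)/\sigma_j^2$. Lemma A.3 gives $\liminf R_N(M)\ge1$ for every plan.

(ii) Second, take a convergent plan with finite worst-case risk and a finitely supported $\pi$. Put $d_n=\|\Omega^{-1}A_n\Omega\|$ and $s_n=\sum_{i=n}^Nd_i$. These numbers do not depend on $\lambda$. By Lemma A.4, for $n\ge n_0$ the smallest singular value of $\Omega^{-1}U_n\Omega$ is at least

$$\prod_{i=n}^N(1-\lambda d_i)\ge\exp[-\{\lambda+o(1)\}s_n].$$

Since $U_{n_0}\to0$, we have $s_{n_0}\to\infty$.

Fix $S$, and keep in (A2) only the terms with $s_{n+1}\le S$. Integrating over $\pi$ gives

$$p\int R_N(M^\lambda)\,\pi(d\lambda)\ge\{1-o(1)\}N\sum d_n^2g_\pi(s_{n+1})^2\ge\{1-o(1)\}\Big\{\sum d_ng_\pi(s_{n+1})\Big\}^2.$$

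The intervals $[s_{n+1},s_n]$ cover $[0,S]$ and $g_\pi$ decreases, so the last sum is at least $\int_0^Sg_\pi$. Letting $S\to\infty$ and optimising over $\pi$ gives $\mathcal R_{\rm con}\ge\rho/p$.

(iii) Third, we show how a coordinate $k$ serves as memory for a coordinate $j$. Suppose both start within $r_0$ of zero, w.o.p. Fix $t\in(0,1)$ and put

$$m=\lfloor tN\rfloor,\qquad a=N^{-2/3},\qquad K=N^{1/6},\qquad r=\ell N^{-1/3}.$$

We take $\mathbf b_n=\boldsymbol\alpha$, and entries of $A_n$ that are not mentioned are zero.

For $n=1,\dots,m$, let $a_{jj,n}=a$ and $a_{kj,n}=Kan/m$. Coordinate $j$ makes plain runs, so $|z_{jn}|\le3r$ w.o.p. by Lemma A.1. Let $\bar z_j=m^{-1}\sum_{n\le m}z_{jn}$. Summing the recursion gives, w.o.p.,

$$\lambda_j\bar z_j=\frac{z_{j1}-z_{j,m+1}}{ma}-\frac1m\sum_{n\le m}\xi_{jn}+O(r^2)=-\frac1m\sum_{n\le m}\xi_{jn}+o(N^{-1/2}). \tag{A5}$$

Meanwhile,

$$z_{k,n+1}=z_{k1}+\frac Km\Big(nz_{j,n+1}-\sum_{i\le n}z_{ji}\Big).$$

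Thus $|z_k|\le r_0+6Kr=o(1)$ throughout. At the end,

$$z_j-z_k/K=\bar z_j-z_{k1}/K.$$

Now run the pilot on coordinate $k$, with $a_{jk,n}=a_{kk,n}/K$. This leaves $z_j-z_k/K$ unchanged. By Lemma A.2, w.o.p. both coordinates stay $o(1)$ and finish with

$$|z_k|\le r_0,\qquad z_j=\bar z_j+O(r_0/K)=\bar z_j+o(N^{-1/2}).$$

By (A5), the mean square error of coordinate $j$ is $\{1+o(1)\}\sigma_j^2/(tN\lambda_j^2)$. We call this coordinate finished and leave it fixed. Coordinate $k$ is again within $r_0$ of zero and can be reused. The operation takes $tN+o(N)$ runs.

(iv) Finally, start with the pilot on all coordinates. While $q\ge2$ coordinates are unfinished, apply (iii) simultaneously to $\lfloor q/2\rfloor$ disjoint pairs of them. In phase $i$ we have $q=\lceil2^{1-i}p\rceil$, so the number finished in that phase is $p_i\le2^{1-i}p$. Hence $\sum_i\sqrt{p_i}\le4\sqrt p$. Treat the last coordinate by the block leading to (A4).

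Let $Z=\sum_i\sqrt{p_i}+\sqrt\rho$ and fix $\epsilon\in(0,1)$. Give phase $i$ the fraction $t_i=(1-\epsilon)\sqrt{p_i}/Z$ of the runs, and the last block the fraction $t_*=(1-\epsilon)\sqrt\rho/Z$. Set $A_n=0$ afterwards. The plan is convergent, and for every $M\in\mathcal M_\kappa$,

$$p\limsup R_N(M)\le\sum_i\frac{p_i}{t_i}+\frac\rho{t_*}=\frac{Z^2}{1-\epsilon}.$$

Letting $\epsilon\to0$ gives the upper bound. The asymptotic statements follow from (4). ∎

### Appendix 4. Proof of Theorem 2.3

We construct the plan for one coordinate. Its timing does not depend on $\alpha$, so all coordinates can follow it in parallel. Put

$$\delta=N^{-0.27},\quad r=N^{-0.13},\quad T=\lceil N^{0.55}\rceil,\quad W=\lceil N^{0.43}\rceil,\quad L=N^7,\quad H=N^8 .$$

Represent the responses as $y_n=\mathbf 1\{X_n\le z_n\}$, where the $X_n$ are independent with distribution $M$ and independent of $\theta$. By the moment assumption, the event

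$$\mathcal E=\{\max_{n\le N}|X_n|<L/4\}$$

satisfies $\mathrm P(\mathcal E^c)=O(N^{-20})$.

(i) First, we build an efficient weighted average. Run the pilot, so that $|z_1|\le r_0$ w.o.p. at the start of the next block. Let

$$J=\lceil\log_2\ell^4\rceil,\qquad h=\lfloor2^{-J}N(1-1/\ell)\rfloor,\qquad m=2^Jh.$$

Then $m/N\to1$ and $N-m\ge N/\ell$. Define

$$(u_n,k_n)=\begin{cases}\big((2h-n)/m,\ J\big),&0\le n\le h,\\ (n/m,\ 1),&h<n\le m,\end{cases}$$

and make $m$ plain runs with $a_n=\delta k_n/u_n$. Identity (5) applies. Since $a_n\le2J\ell^4\delta\le r^2\ell^{-3/2}$, Lemma A.1 gives $|z_n|\le3r$ throughout, w.o.p.

The weights $w_n=u_n-u_{n-1}$ equal $-1/m$ for $n\le h$ and $1/m$ afterwards. Since $\log(m/h)=J\log2$,

$$\sum_{n=1}^mw_na_n=\delta\Big(-J\sum_{i=h}^{2h-1}\frac1i+\sum_{i=h+1}^m\frac1i\Big)=O(\delta J/h)=o(N^{-1/2}). \tag{A6}$$

This cancellation removes the leading bias. It is a form of Richardson extrapolation, which Dieuleveut, Durmus, and Bach (2020) used for constant gains.

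We claim that the weighted average in (5) satisfies, w.o.p.,

$$\zeta=-\frac1\lambda\sum_{n=1}^mw_n\xi_n+o(N^{-1/2}). \tag{A7}$$

Let $\psi$ be the polynomial with $\psi(0)=0$ whose derivative is the quadratic Taylor polynomial of $z/f(z)$ at $0$. Thus $\psi'(0)=1/\lambda$ and $\psi'(z)f(z)=z+O(z^4)$. Taylor's formula gives

$$\frac{\psi(z_n)-\psi(z_{n+1})}{a_n}=\psi'(z_n)\{f(z_n)+\xi_n\}-\frac{a_n}2\psi''(z_n)(y_n-\alpha)^2+O(a_n^2).$$

Since $y_n$ is binary, $(y_n-\alpha)^2=\sigma^2+(1-2\alpha)\{f(z_n)+\xi_n\}$. Since $z=f(z)/\lambda+O(z^2)$, there are constants $c_1,c_2$ such that

$$\tfrac12\psi''(z)\{\sigma^2+(1-2\alpha)f(z)\}=c_1+c_2f(z)+O(z^2).$$

Substitute these expressions, and use $a_n\le r^2$ and $a_nf(z_n)=z_n-z_{n+1}-a_n\xi_n$. For $|z_n|\le3r$, we obtain

$$z_n=\frac{\psi(z_n)-\psi(z_{n+1})}{a_n}+c_1a_n+c_2(z_n-z_{n+1})-\Big(\frac1\lambda+\gamma_n\Big)\xi_n+O(r^4),$$

where $\gamma_n$ is $\mathcal F_n$-measurable and $O(r)$. Set $\gamma_n=0$ when $|z_n|>3r$.

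Multiply by $w_n$ and sum. The following bounds hold w.o.p.

- The sequence $w_n/a_n$ is bounded in absolute value by $1/(m\delta)$ and is monotone on each of two ranges. By summation by parts, the first term contributes $O\{r/(m\delta)\}$.
- The second term is covered by (A6).
- The third term telescopes on each range and contributes $O(r/m)$.
- By the Azuma–Hoeffding inequality, $\sum w_n\gamma_n\xi_n=O(r\ell/\sqrt m)$.
- Since $\sum|w_n|=1$, the remainder contributes $O(N^{-0.52})$.

All these are $o(N^{-1/2})$, and so is $|u_0z_1|\le2\ell^{-4}r_0$. This proves (A7). In particular, $|\zeta|\le\delta/4$ w.o.p.

(ii) Second, we enlarge the set of available steps. A *move* $(\mu_0,\mu_1)$ observes a response $y$ at the current level and adds $\mu_y$ to the level. A move with $\mu_0=\mu_1$ is a *shift*. Suppose that $|z|,|\mu_0|,|\mu_1|\le H/2$. On $\mathcal E$, the move is carried out by two runs with coefficients

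$$(a,b)=\big(2H,\tfrac12\big),\qquad (a',b')=\Big(2H+\mu_1-\mu_0,\ \frac{H+\mu_1}{2H+\mu_1-\mu_0}\Big).$$

Indeed, if $y=1$, the first run subtracts $H$. The next response is then $0$, and the second run adds $H+\mu_1$. If $y=0$, the first run adds $H$, the next response is $1$, and the second run adds $-H+\mu_0$. Both gains lie in $(0,3H]$, and $b'\in(0,1)$.

(iii) Third, we construct a sign test. It is a test with time-varying finite memory in the sense of Cover (1969), with the memory held in the level. For $0<d\le1$, we give a nonrandom block of $O(WT)$ moves that takes any starting value $z$ with $\delta/4\le|z|\le9r$ exactly to

$$z-d\operatorname{sign}(z). \tag{A8}$$

This will hold on the intersection of $\mathcal E$ with an event of overwhelming probability, uniformly in $z$.

Write the current position as $z+Lv$, and measure moves in units of $L$. The offset $v$ will be a multiple of $1/2$. On $\mathcal E$, the response is $1$ if $v>0$ and $0$ if $v<0$. At $v=0$ it is an observation at $z$. The block obtains such observations $Y_1,\dots,Y_T$ and maintains the counter

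$$C_t=W+\lfloor\alpha t\rfloor-\sum_{i\le t}Y_i .$$

Suppose for now that $0\le C_t\le2W-1$ for all $t$. Shift to $v=2C_0=2W$. Cycle $t$, for $t=1,\dots,T$, starts at $v=2C_{t-1}$ and has four parts.

1. Make $2W$ moves $(-1,-2)$. The first $C_{t-1}$ bring $v$ to $0$. The next observes $Y_t$ and adds $-1-Y_t$. Each remaining move adds $-1$. The result is $v=C_{t-1}-Y_t-2W$.
2. Shift by $2W+\frac12+\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor$. Now $v=C_t+\frac12$.
3. Make $2W$ moves $(-2,-1)$. The first $C_t+1$ bring $v$ to $-\frac12$, and each remaining move adds $-2$. The result is $v=2C_t+\frac32-4W$.
4. Shift by $4W-\frac32$. Now $v=2C_t$.

To justify the supposition, define $Y_t=\mathbf 1\{X_n\le z\}$ on the whole sample space, where $n$ is the first run of move number $C_{t-1}+1$ in cycle $t$. Use move number one if $C_{t-1}$ is out of range. This index is determined before the cycle starts. Hence, given the past at the start of the block, the $Y_t$ are independent with mean $\alpha+f(z)$. So w.o.p.

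$$|C_t-W+tf(z)|\le1+\ell\sqrt T=O(\ell N^{0.275})\qquad(t\le T).$$

On the other hand, $T|f(z)|$ lies between positive constant multiples of $N^{0.28}$ and $N^{0.42}$. Therefore the counter stays in range, and $C_T<W$ exactly when $z>0$.

It remains to erase the counter. Shift to $v=2(C_T-W)+1$. This is an odd integer with $|v|<2W$, and it is negative exactly when $z>0$. Continue as follows.

1. Shift by $-2$ and make $W$ moves $(0,-2)$. Every formerly positive value ends at $-1$. The others remain at $-3$ or below.
2. Shift by $4$ and make $W$ moves $(2,0)$. Every formerly negative value ends at $1$. The others remain at $3$.
3. Shift by $-2$. Now $v=-\operatorname{sign}(z)$.
4. Make the move $(1-d/L,\,-1+d/L)$.

The final position is (A8). All offsets and moves are at most $5W$ in these units, so (ii) applies throughout.

(iv) Fourth, we recover $\zeta$. By (5), a nonrandom shift of size at most $\delta$ after the block in (i) gives

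$$z=\zeta+\delta q,\qquad q\in\mathbb Z+\tfrac12 .$$

W.o.p., $|\zeta|\le\delta/4$ and $|\delta q|<4r$. Choose the integer $B$ with $4r\le2^B\delta<8r$. Apply (iii) successively with $d=2^i\delta$ for $i=B-1,\dots,0,-1$.

Inductively, before step $i$ the number $q$ lies in $\mathbb Z+\frac12$ and satisfies $|q|<2^{i+1}$. Hence $\delta/4\le|z|\le9r$ and $\operatorname{sign}(z)=\operatorname{sign}(q)$. The step replaces $q$ by $q-2^i\operatorname{sign}(q)$, which preserves the induction hypothesis when $i\ge0$. Before the last step $q=\pm\frac12$, and after it $q=0$. The last iterate is therefore exactly $\zeta$.

(v) Finally, we count the runs and evaluate the risk. The pilot and part (iv) use $O(N/\ell^2)+O(N^{0.98}\ell)$ runs, which is fewer than $N-m$. Put the spare runs before the pilot as plain runs with gain $1/N$. They move the level by at most one, so Lemma A.2 still applies. All coefficients depend only on $N$ and $\alpha$.

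The total displacement is at most $3N^9$. Thus $\mathcal E^c$ contributes $O(N^{-2})$ to the mean square error, and (A7) gives

$$\mathrm E\Big(z_{N+1}+\frac1\lambda\sum_{n=1}^mw_n\xi_n\Big)^2=o(1/N).$$

Here $|w_n|=1/m$ and $m/N\to1$. Within the block in (i), the vectors $\boldsymbol\xi_n$ are bounded martingale differences, and w.o.p. their conditional covariance matrices are $\operatorname{diag}(\sigma_j^2)+O(r)$. Orthogonality gives $R_N(M)\to1$, and the martingale central limit theorem gives the joint normal limit. Together with part (i) of Appendix 3, this proves $\mathcal R_{\rm all}=1$. ∎
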